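\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vp}{V_{\mathrm{pool}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{The Value of Mixed-Age Classrooms with Guaranteed Move-Ups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A childcare center that promises continuous care may have to leave a slot empty because the child who would fill it will later have no room to move into. We determine how much age mixing removes this loss. In our model, the center has $K$ slots, enrollment opportunities are Poisson at a fixed load above capacity, and all children enter at the same age, age deterministically, and stay until the exit age. Each slot is licensed for a band of ages.

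As $K$ grows, we find the least vacancy achievable by any choice of bands and any enrollment policy when the average number of slots open to a given age is proportional to $\log K$. There are three regimes. Vacancy is polynomial, logarithmic, or bounded, and we obtain the exponent, the leading constant, and the limit, respectively, in closed form. A chain of overlapping bands, padded at both ends when mixing is scarce, attains all three.

We also study $m$ fixed age groups, none shorter than half the average, with at most $2f$ flexible slots at each cutoff. For $f$ between a constant multiple of $\log m$ and $K^{1/4}$, the least vacancy exceeds that of full pooling by order $(\log m)^2/f^2$, uniformly in $K$. The proofs represent optimal enrollment as last-passage percolation, whose fluctuation exponent $1/3$ produces the inverse square.
\end{abstract}

\section{Introduction}\label{sec:intro}

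Enrolling an infant commits a childcare center for years. The child will need a toddler slot on a date that is already known, and a preschool slot after that. A slot that is open today is therefore useful only if the slots behind it will open on time. When they will not, the center turns a family away and the slot stays empty.

\citet{zhong2026} study the coexistence of unmet demand and empty slots, which they trace to phantom listings and slow offers. One of their two remedies is the mixed-age classroom. They observe that it differs from ordinary pooling because a customer of one class later becomes a customer of the next, and they name the joint scheduling of offers and age transitions as a direction for research. Their analysis has two classrooms and treats move-ups as an average flow that always finds a slot. It thus leaves open how a center should enroll when every individual move-up must be honored, how it should arrange its age bands, and how much mixing it needs.

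We answer these questions in a model that isolates age progression. Children enter at a common age, grow older at a common speed, and keep their place until a common exit age. Enrollment opportunities follow a Poisson process at $\rho>1$ times the rate the center can serve, with $\rho$ fixed. The center chooses an interval of ages for each of its $K$ slots and decides which opportunities to take. If every slot accepts every age, a large center has about $1/(\rho-1)$ empty slots on average. This is our benchmark.

\subsection{Our Main Findings}

First, we find the asymptotic frontier between age mixing and vacancy (Theorem~\ref{thm:frontier}). Let $B$ be the average number of slots open to a given age, let $\kappa>0$ solve $\kappa=\rho(1-e^{-\kappa})$, and suppose that $B\sim b\,(\log K)/\kappa$ as $K\to\infty$. The least expected number of empty slots is
\[
K^{1-b+o(1)}\ \text{ if } b\le1,\qquad
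(2-b+o(1))\frac{\log K}{\kappa}\ \text{ if } 1<b\le2,\qquad
F(2\kappa/b)+o(1)\ \text{ if } b>2,
\]
where $F$ is an elementary function. The lower bounds cover every choice of age intervals and every policy, including policies that foresee all demand. The upper bounds use a chain of overlapping bands and a rule that needs no forecast.

Second, the ends of the age range need extra slots when mixing is scarce. For $1<b<2$, an evenly spaced chain leaves $K^{1-b/2+o(1)}$ slots empty (Proposition~\ref{prop:padding}). Moving a logarithmic number of slots to the youngest and oldest ages reduces this to order $\log K$.

Third, the return to flexible slots follows an inverse-square law (Theorem~\ref{thm:square}). Suppose regulation fixes $m\ge2$ age groups, none shorter than half the average, and at most $2f$ slots may span each cutoff. If $f$ lies between a constant multiple of $\log m$ and $K^{1/4}$, the best design has order $(\log m)^2/f^2$ more empty slots than full pooling. In a large center, coming within a small $\varepsilon$ of full pooling thus takes order $(\log m)/\sqrt{\varepsilon}$ flexible slots per cutoff. This number does not grow with capacity.

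\subsection{Related Literature}

\noindent\textbf{Childcare Operations.}
\citet{kennes2014} study stability and incentives when children are reassigned across daycare periods. The closest work to ours is \citet{zhong2026}, from which we take the question. Their model includes external toddlers, random stays, and acceptance that decays with waiting. We omit these features, and instead enforce every move-up and optimize over age bands. Neither model contains the other.

\medskip
\noindent\textbf{Process Flexibility.}
Since \citet{jordan1995}, sparse designs have been known to capture much of the value of full flexibility. \citet{simchilevi2012} and \citet{wang2015} analyze chains, \citet{chen2015} construct designs of optimal order of sparsity, and \citet{bassamboo2012} treat parallel queues. Customers in these papers do not change class. Here each customer passes through every class, so one admission restricts admissions long afterward. Loss systems with advance reservations \citep{levi2015} also commit future capacity, but that work does not address the design of flexibility.

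\medskip
\noindent\textbf{Traffic Regulation and Last-Passage Percolation.}
Our enrollment rule is a version of the bufferless traffic clipper, whose optimality is known \citep{chang2002}. Longest-path representations of queueing recursions are also classical \citep{glynn1991,baccelli1992}. For planar exponential last-passage percolation we use two results without proof: an identity of \citet{rains2000}, in the form given by \citet{emrah2020}, and the fluctuation results of \citet{johansson2000} and \citet{ledoux2010}. Lemma~\ref{lem:curve} is a form of the known upper-tail large deviations \citep{seppalainen1998,johansson2000}. We also borrow three techniques: first-moment bounds from branching processes \citep{biggins1976}, comparison with a covering graph \citep{benjamini1996}, and box estimates and local rerouting of optimal paths \citep{basu2014}. Our contribution is the solution of the two design problems.

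\section{A Model of Enrollment with Aging Children}\label{sec:model}

\paragraph{Slots and Ages.}
The center has $K$ slots and starts empty. We measure age from the entry age. Every enrolled child stays for the same length of time, and we choose the time unit so that this length equals $K$. A full center then serves one new child per unit of time.

\paragraph{Enrollment Opportunities.}
Opportunities form a Poisson process of rate $\rho>1$ on $(0,\infty)$. Taking one enrolls a child of age zero at that moment. An opportunity that is not taken is lost. This process has two readings.

In the first, an opportunity is the date on which the child of an active listed family reaches the entry age. Verification and offers are completed beforehand, and a family without a place on that date goes elsewhere. Our vacancies are then those that remain after phantom listings have been dealt with. In the second, the center works through an inexhaustible waitlist with one offer outstanding at a time, and age is counted from enrollment. If offers resolve at exponential rate $\gamma$ and succeed with probability $p$, then $\rho=p\gamma$.

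\paragraph{Age Bands.}
A \emph{design} gives each slot $i$ a nonempty \emph{band} $[\underline s_i,\overline s_i)\subset[0,K)$, and the bands together cover $[0,K)$. The design is \emph{ordered} if the slots can be numbered so that both endpoints are nondecreasing in $i$. Dedicated classrooms are ordered. So is \emph{full pooling}, in which every band is $[0,K)$. The mean band length equals the number of slots that accept a given age, averaged over ages, and it is our measure of mixing.

\paragraph{Policies and Vacancy.}
A \emph{policy} selects opportunities so that, at every time, the children present can be placed in distinct slots whose bands contain their ages. Children may change slots, and the selection may depend on the entire future. The \emph{vacancy} of a design is
\[
V=\inf_{\text{policies}}\ \liminf_{t\to\infty}\frac1t\,\E\int_0^t(\text{number of empty slots at time }t')\,dt'.
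\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line.

\section{Optimal Enrollment and Move-Ups}\label{sec:policy}

For $1\le j\le K$, let $\ell_j$ be the supremum of the lengths of age intervals $[s,s')\subset[0,K)$ that meet at most $j$ bands, with $\ell_j=0$ if there is none. In particular, $\ell_K=K$. Children who enroll close together pass through such an interval together, so any $j+1$ enrollments must span a time of at least $\ell_j$.

The \emph{earliest-feasible rule} imposes only this requirement. Its first enrollment $T_1$ is the first opportunity, and $T_n$ is the first opportunity after
\begin{equation}\label{eq:rule}
\max_{1\le j\le\min(K,\,n-1)}\{T_{n-j}+\ell_j\}.
\end{equation}

\begin{proposition}[Earliest-Feasible Rule]\label{prop:rule}
For every design, $T_n/n$ converges almost surely to a constant $\tau\ge1$, and
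\[
V\ge K(1-1/\tau).
\]
For an ordered design, the rule is a policy, equality holds, and children can be placed so that none ever moves to a lower-numbered slot.
\end{proposition}

Under full pooling, the rule enrolls whenever a slot is empty, and the center is an Erlang loss system.

\begin{lemma}[Full Pooling]\label{lem:pool}
Let $\Vp$ be the vacancy under full pooling, and let $V_0:=1/(\rho-1)$. Every design has $V\ge\Vp$, and $|\Vp-V_0|\le C/K$.
\end{lemma}

\noindent\textbf{An Illustrative Example.}
Take two classrooms of ten slots, each covering half of the age range, and let $\rho=2$. With dedicated slots, the second room repeats the occupancy of the first with a lag. Erlang's formula gives $0.76$ empty slots per room, or $1.52$ in total. Full pooling gives $0.85$. The next two sections ask how much mixing is needed to close gaps of this kind in large centers.

\section{The Optimal Design of Age Bands}\label{sec:frontier}

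Let $V^*(K,B)$ be the infimum of $V$ over all designs, ordered or not, with mean band length at most $B$. Let $\kappa\in(0,\rho)$ be the positive root of $\kappa=\rho(1-e^{-\kappa})$, and define
\begin{equation}\label{eq:F}
D:=\frac{\log K}{\kappa},\qquad
F(\beta):=\frac1\beta\log\frac{\rho(e^\beta-1)-\beta}{\rho(e^\beta-1)-\beta e^\beta},\quad 0<\beta<\kappa.
\end{equation}

The \emph{chain of width $B$ with padding $k$} is the following ordered design. Put $h=K/(K-2k)$. Center $k$ slots at age $0$, another $k$ at age $K$, and the rest at the ages $(i-\frac12)h$ for $1\le i\le K-2k$. A slot centered at $s$ has band $[s-B/2,s+B/2)\cap[0,K)$. We require $2k<K$ and $B\ge h$, so that all ages are covered.

\begin{theorem}[Mixing--Vacancy Frontier]\label{thm:frontier}
Fix $\rho>1$ and $b\in(0,\infty)$. Let $K\to\infty$ with $B/D\to b$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Polynomial vacancy.} If $b\le1$, then $V^*(K,B)=K^{1-b+o(1)}$.
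\item \textbf{Logarithmic vacancy.} If $1<b\le2$, then $V^*(K,B)=(2-b+o(1))D$.
\item \textbf{Bounded vacancy.} If $b>2$, then $V^*(K,B)\to F(2\kappa/b)$.
\end{enumerate}
In each case, chains of width $B$ with suitable padding attain these asymptotics under the earliest-feasible rule. No padding is needed in case~(iii).
\end{theorem}

To interpret the thresholds, note that the largest shortfall of opportunities relative to capacity, over a period of length $K$, is about $D$ children. This gap travels through the center as the children around it age. In the middle of the age range, slots near the gap can be filled from both sides, which absorbs a shortfall of $B$. This gives the threshold $b=1$. At either end, only one side is available, which absorbs $B/2$. This gives the threshold $b=2$. Between the thresholds, the center makes up the difference with $D-B/2$ spare slots at each end, and the theorem shows that no other arrangement does better to leading order.

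Above the second threshold, vacancy no longer grows with the size of the center, but it remains above the pooled level. Indeed, $F(\beta)\to\infty$ as $\beta\uparrow\kappa$, while
\[
F(\beta)=V_0+\tfrac1{12}V_0^2(1+V_0)\,\beta^2+O(\beta^4)\qquad\text{as }\beta\downarrow0.
\]
The theorem is unchanged if slots must be grouped into rooms of a fixed size with a common band. Giving each run of consecutive slots in the chain the union of their bands adds only a constant to $B$.

\begin{proposition}[The Cost of Omitting Padding]\label{prop:padding}
Fix $\rho>1$ and $0<b<2$, and let $K\to\infty$ with $B/D\to b$. The chain of width $B$ without padding has vacancy $K^{1-b/2+o(1)}$.
\end{proposition}

In the polynomial regime, an unpadded chain therefore needs twice as much mixing to reach the same exponent.

\paragraph{Numerical Illustration.}
For $\rho=2$, we have $V_0=1$ and $\kappa\approx1.594$. The two thresholds are $B\approx0.63\log K$ and $B\approx1.26\log K$. Table~\ref{tab:F} evaluates the limit in part~(iii).

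\begin{table}[ht]
\centering
\caption{Limiting number of empty slots under the optimal design, $\rho=2$.}\label{tab:F}
\begin{tabular}{lrrrrr}
\toprule
Mixing level $b$ & 2.5 & 3 & 4 & 6 & 10\\
\midrule
Limit $F(2\kappa/b)$ & 1.47 & 1.26 & 1.12 & 1.05 & 1.02\\
\bottomrule
\end{tabular}
\end{table}

\section{Flexible Slots Between Fixed Age Groups}\label{sec:groups}

Licensing rules often fix the age groups. Let $2\le m\le K$, and let the cutoffs $0=s_0<s_1<\dots<s_m=K$ satisfy $s_g-s_{g-1}\ge K/(2m)$ for all $g$. In a \emph{grouped design}, each band is a union of consecutive groups $[s_{g-1},s_g)$. A slot is \emph{flexible at} $s_g$ if its band contains the groups on both sides of $s_g$. For an integer $f\ge1$, let $V_m^*(K,f)$ be the least vacancy among grouped designs with at most $2f$ flexible slots at each cutoff. The division of capacity among groups is part of this optimization.

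In the \emph{group chain}, slot $i$ serves group $g$ if $s_{g-1}-f<i\le s_g+f$. Capacity is thus proportional to the length of each group, and each group shares $f$ slots across each of its cutoffs. This design is ordered and has at most $2f$ flexible slots per cutoff.

\begin{theorem}[Inverse-Square Law]\label{thm:square}
For every $\rho>1$ there are constants $c,C>0$ such that, for all $K$, $m$, and cutoffs as above, and all integers $f$ with $C\log m\le f\le K^{1/4}$,
\[
c\Bigl(\frac{\log m}{f}\Bigr)^2\ \le\ V_m^*(K,f)-\Vp\ \le\ C\Bigl(\frac{\log m}{f}\Bigr)^2.
\]
The group chain with the earliest-feasible rule satisfies the upper bound.
\end{theorem}

Because $V_m^*$ is nonincreasing in $f$, the least $f$ that achieves $\Vp+\varepsilon$ is of order $(\log m)/\sqrt\varepsilon$, provided $\varepsilon$ is small and $K$ exceeds a large multiple of $(\log m)^4/\varepsilon^2$. The case $m=2$ covers an infant room and a toddler room with stays of twelve and eighteen months, the lengths used by \citet{zhong2026}.

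The exponent has the following interpretation. A slot is refilled only after it is vacated, so a delay in one generation of children is passed on to the next. Over $n$ generations, different parts of the enrollment calendar drift apart by about $n^{1/3}$. Flexible slots absorb a drift of about $f$. The center therefore loses about $f$ enrollments every $f^3$ generations, and vacancy equals the number of enrollments lost per generation.

\section{Concluding Remarks}\label{sec:conclusion}

When every move-up is guaranteed, age restrictions create vacancies even if the waitlist is perfectly accurate. In our model, a large center can keep this loss bounded by opening a logarithmic number of slots to each age. With a fixed number of age groups, a number of flexible slots that does not grow with capacity brings it close to full pooling.

The results have limits. Theorem~\ref{thm:frontier} is asymptotic, and we have not computed the constants in Theorem~\ref{thm:square}, so neither gives a numerical prescription for a small center. The model also excludes early departures, entry at older ages, acceptance that depends on waiting, and simultaneous offers for several open slots. Entry at older ages would let the center repair a gap after it forms, and we do not claim that the same laws hold in that case. Finding the frontier when such repairs are possible but costly is a natural next question.

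\appendix

\section{Proofs from Section~\ref{sec:policy}}

\subsection{Proof of Proposition~\ref{prop:rule}}

\emph{No policy enrolls earlier.} Let $t_1<t_2<\cdots$ be the enrollment times of a policy, and let $[s,s')$ meet at most $j$ bands. If $t_n-t_{n-j}<s'-s$, then at time $t_n+s$ there are $j+1$ children with ages in $[s,s')$, which is impossible. Hence $t_n\ge t_{n-j}+\ell_j$. Almost surely, no two opportunities are exactly $\ell_j$ apart, so the inequality is strict. Induction gives $t_n\ge T_n$.

\emph{Feasibility for ordered designs.} The slots that accept age $x$ are those numbered from $\mathrm{lo}(x)=\min\{i:\overline s_i>x\}$ to $\mathrm{hi}(x)=\max\{i:\underline s_i\le x\}$. Let $x_1<\dots<x_q$ be the ages present at some time under the rule. Since $\ell_K=K$, we have $q\le K$. Place child $d$ in slot
\[
\sigma_d=\max_{d'\le d}\{\mathrm{lo}(x_{d'})+d-d'\}.
\]
These numbers strictly increase in $d$, and $\sigma_d\ge\mathrm{lo}(x_d)$. Suppose that $\sigma_d>\mathrm{hi}(x_d)$. Then $\mathrm{hi}(x_d)-\mathrm{lo}(x_{d'})+1\le d-d'$ for some $d'<d$. For small $\varepsilon>0$, the interval $[x_{d'},x_d+\varepsilon)$ therefore meets at most $d-d'$ bands. This gives $x_d-x_{d'}<\ell_{d-d'}$, contrary to~\eqref{eq:rule}. So the placement is valid. As time passes, each term in a given child's maximum can only increase, and new enrollments only add terms. No child moves down.

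\emph{The long-run rate.} The time in~\eqref{eq:rule} is known at $T_{n-1}$ and is at least $T_{n-1}$. The waits $E_n$ from these times to the next opportunity, with $E_1=T_1$, are therefore independent $\mathrm{Exp}(\rho)$ variables. A \emph{path} is an increasing sequence of integers $n_0<\dots<n_q$ with steps of length at most $K$, and its \emph{weight} is
\[
\sum_{i=1}^q(\ell_{n_i-n_{i-1}}+E_{n_i}).
\]
Let $L(n,n')$ be the largest weight of a path from $n$ to $n'$. Iterating~\eqref{eq:rule} gives $T_n=E_1+L(1,n)$. The array $L$ is superadditive, so Kingman's theorem yields
\begin{equation}\label{eq:tau}
\frac{T_n}{n}\to\tau=\sup_n\frac{\E L(0,n)}{n}<\infty,\qquad\text{and hence}\qquad \ell_j\le\tau j\ \text{ for all }j.
\end{equation}
Taking $j=K$ shows that $\tau\ge1$. The number of $T_n$ in $[0,t]$ is at most $t+K$, so its mean is $t/\tau+o(t)$. Under any policy, occupied slot time up to $t$ is within $K^2$ of $K$ times the number of enrollments. Both claims about $V$ follow. \qed

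\subsection{Proof of Lemma~\ref{lem:pool}}

A policy for any design is a policy under full pooling, so $V\ge\Vp$. By Proposition~\ref{prop:rule}, the optimally run pooled center is a loss system with $K$ servers and offered load $\rho K$. Erlang's formula holds for deterministic stays \citep{kelly1991}. It makes the probability of $i$ empty slots proportional to $\rho^{-i}\prod_{j=0}^{i-1}(1-j/K)^+$. The product lies between $1-i^2/K$ and $1$. The mean is therefore within $C/K$ of $\sum_i i\rho^{-i}/\sum_i\rho^{-i}=V_0$. \qed

\section{Proofs from Section~\ref{sec:frontier}}

\subsection{Auxiliary Results}

Write $v:=K(\tau-1)$. Proposition~\ref{prop:rule} gives
\begin{equation}\label{eq:Vv}
V\ge\frac{v}{1+v/K}\ \text{ for every design},\qquad V\le v\ \text{ for ordered designs}.
\end{equation}
The \emph{score} of a path is its weight minus its total length, and $X(n,n')=L(n,n')-(n'-n)$ is the best score. A step of length $j$ collects the variable $E_n$ at which it lands and pays the \emph{toll} $j-\ell_j$. Every design allows a \emph{unit step}, of length $1$ and toll at most $1$, and a \emph{lap}, of length $K$ and toll $0$. A path with $x$ unit steps and $y$ laps is the image of an up-right lattice path to $(x,y)$ under the map $\pi(x,y)=x+Ky$.

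Put independent $\mathrm{Exp}(\rho)$ weights on $\Z^2$. Let $G(P,Q)$ be the largest weight of an up-right path from $P$ to $Q$, not counting the weight at $P$. Set $G(P,Q)=-\infty$ if there is no such path, and write $G(x,y)=G(0,(x,y))$. We use two known facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $\beta>0$ and $\mu_1,\mu_2\in(\beta,\rho)$ satisfy $\mu_1+\mu_2=\rho+\beta$. Define $\widehat G$ as $G$, but with rates $\mu_1$ and $\mu_2$ on the positive horizontal and vertical axes. Then, for $x,y\ge0$,
\[
\E e^{\beta\widehat G(x,y)}=\Bigl(\frac{\mu_1}{\mu_1-\beta}\Bigr)^x\Bigl(\frac{\mu_2}{\mu_2-\beta}\Bigr)^y.
\]
This is Proposition~2.1 of \citet{emrah2020}, rescaled. Note that $\widehat G$ stochastically dominates $G$.
\item Let $x,y\to\infty$ with $x/y$ tending to a limit in $(0,\infty)$. Then $y^{-1/3}\bigl(G(x,y)-(\sqrt x+\sqrt y)^2/\rho\bigr)$ is bounded in $L^1$ and converges in law to a positive multiple of a Tracy--Widom variable, whose support is unbounded above. See \citet[Proposition~1.4]{johansson2000} together with \citet[(1.5) and Theorem~2]{ledoux2010}.
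\end{enumerate}

\begin{lemma}[Unfolding]\label{lem:unfold}
Consider finitely many paths in a graph, each with a deterministic toll, and a map from vertices to integers that is injective on each path. Give each vertex the weight $E_n$ of its image $n$. The maximum over paths of total weight minus toll is stochastically smaller than it is when all vertices have independent $\mathrm{Exp}(\rho)$ weights.
\end{lemma}

\begin{proof}
Treat one integer at a time, conditioning on the weights of all vertices not mapped to it. Each path uses at most one of its preimages. The maximum therefore has the form $\max\{a_0,\max_i(a_i+\omega_i)\}$, where the $\omega_i$ are the weights of the preimages and the $a_i$ are fixed. Let $i^*$ maximize $a_i$ over the preimages. With a common weight, the maximum equals $\max\{a_0,a_{i^*}+\omega_{i^*}\}$. With independent weights, it is at least this quantity.
\end{proof}

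\begin{lemma}\label{lem:curve}
For $0<\beta<\kappa$ and $u\ge0$, let $Z=\sum_{x,y\ge0}\E e^{\beta(G(x,y)-x-uy)}$. If $u>F(\beta)$, then $Z<\infty$. If $u<F(\beta)$, then some term of $Z$ exceeds $1$.
\end{lemma}

\begin{proof}
Put $\mu(\alpha)=\beta/(1-e^{-\beta\alpha})$ for $\alpha>0$, so that $\mu(\alpha)/(\mu(\alpha)-\beta)=e^{\beta\alpha}$. The condition $\beta<\kappa$ says that $\mu(1)<\rho$. For $\alpha$ near $1$, the equation $\mu(\alpha)+\mu(\alpha')=\rho+\beta$ defines $\alpha'$ continuously, and $\alpha'=F(\beta)$ at $\alpha=1$. With these two rates, (F1) reads $\E e^{\beta\widehat G(x,y)}=e^{\beta(\alpha x+\alpha'y)}$.

If $u>F(\beta)$, choose $\alpha<1$ with $\alpha'<u$. Then $Z$ is bounded by a product of two convergent geometric series.

If $u<F(\beta)$, choose $\alpha>1$ with $\alpha'>u$, and suppose that every term of $Z$ is at most $1$. Split the paths to $(n,n)$ according to the point $(i,1)$ or $(1,i)$ at which they leave the axes. The part before that point, the weight at it, and the part after it are independent. For a constant $C'$ independent of $n$, we obtain
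\[
e^{\beta(\alpha+\alpha')n}\le C'\sum_{i=1}^n\bigl(e^{\beta(\alpha i+n-i+un)}+e^{\beta(\alpha'i+n+u(n-i))}\bigr)\le C'n\bigl(e^{\beta(\alpha+u)n}+e^{\beta(1+\alpha')n}\bigr).
\]
This fails for large $n$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\beta>0$, and let $\xi_1,\xi_2,\dots$ be i.i.d., with moment generating function finite near $[0,\beta]$ and $\E e^{\beta\xi_1}>1$. There is $a>0$ such that $\Prob(\xi_1+\dots+\xi_{\lceil at\rceil}\ge t)\ge e^{-\beta t}$ for all large $t$.
\end{lemma}

\begin{proof}
Let $\psi(s)=\log\E e^{s\xi_1}$. By convexity, $\psi'(\beta)\ge\psi(\beta)/\beta>0$. Take $a=(1+\varepsilon)/\psi'(\beta)$. Under the law tilted by $e^{\beta\xi}$, the sum lies in $[t,(1+2\varepsilon)t]$ with probability tending to $1$. The original probability is thus eventually at least $\frac12\exp\{at\psi(\beta)-\beta(1+2\varepsilon)t\}$. Choose $\varepsilon>0$ with $2\varepsilon\beta<\psi(\beta)/\psi'(\beta)$.
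\end{proof}

For upper bounds we use a \emph{comparison system}. Its paths consist of unit steps with toll $1$, laps with toll $0$, and \emph{cross steps} with toll $f$ and lengths in a set $\cC\subset\{1,\dots,K-1\}$. Let $v(\cC,f)=K\limsup_n\E X(0,n)/n$ in this system.

\begin{lemma}\label{lem:upper}
Let $0<\beta<\kappa$ and $u>F(\beta)$. There is $C'$, depending only on $\rho,\beta,u$, such that $v(\cC,f)\le\max\{u,\,C'Ke^{-\beta f}\}$.
\end{lemma}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:curve} and $C'=2Z\rho/(\beta(\rho-\beta))$, and let $\bar v$ be the stated maximum. Classify a path by the lengths of its $q$ cross steps and by the numbers $(x,y)$ of unit steps and laps in each of the $q+1$ remaining pieces. Within a class, the pieces and the cross steps use disjoint sets of variables $E_n$. By Lemma~\ref{lem:unfold}, the best score of a piece is stochastically at most $G(x,y)-x$. Also, $\bar v(x+Ky)/K\ge uy$. Summing over classes gives, for every $n$,
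\[
\E e^{\beta(X(0,n)-\bar vn/K)}\le\sum_{q\ge0}Z^{q+1}\Bigl(\frac{\rho\,e^{-\beta f}}{\rho-\beta}\sum_{j\ge1}e^{-\beta\bar vj/K}\Bigr)^q\le2Z,
\]
because the sum over $j$ is at most $K/(\beta\bar v)$. By Jensen's inequality, $\E X(0,n)\le\bar vn/K+\beta^{-1}\log(2Z)$.
\end{proof}

The next lemma is the converse. A design cannot have many cheap steps, because a path would use them to search for large weights.

\begin{lemma}\label{lem:lower}
Fix $\eta>0$, $\beta\in(0,\rho)$, $u\ge0$, and integers $x_0,y_0\ge0$ such that
\begin{equation}\label{eq:seed}
\E e^{\beta(G(x_0,y_0)-x_0-uy_0)}>1.
\end{equation}
Consider designs with $K\to\infty$ and $v=o(K/\log K)$. If $y_0>0$, assume also that $v\le u$. Then at most $K^{\beta\eta+o(1)}$ lengths $j\in\{1,\dots,K\}$ satisfy $\tau j-\ell_j\le\eta\log K$.
\end{lemma}

\begin{proof}
Suppose that, for some $\varepsilon>0$, at least $K^{\beta\eta+\varepsilon}$ lengths qualify along a subsequence. Put $t=\eta\log K+2$. By superadditivity and Lemma~\ref{lem:tilt}, some multiple $(x,y)$ of $(x_0,y_0)$ with $x,y=O(\log K)$ satisfies
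\[
\Prob\bigl(G(x,y)\ge x+uy+t\bigr)\ge e^{-\beta t}.
\]
Choose greedily a set $\cJ$ of at least $K^{\beta\eta+\varepsilon}/(2x+1)$ qualifying lengths whose pairwise distances modulo $K$ exceed $x$.

A \emph{move} from an integer $n$ is a step of length $j\in\cJ$ followed by the best path with $x$ unit steps and $y$ laps. For fixed $n$, the lattice rectangles belonging to different $j$ map injectively to disjoint sets of integers. They give independent copies $G_j$ of $G(x,y)$. If $G_j\ge x+uy+t$, the weight of the move minus $\tau$ times its length is at least
\[
\ell_j-\tau j+G_j-\tau x-vy\ \ge\ 2-vx/K\ \ge\ 1
\]
for large $K$. Call such a move \emph{good}. The probability that $n$ has no good move is at most $\exp(-K^{\varepsilon/2})$.

By a union bound, every $n<K^4$ has a good move except on an event of probability at most $K^4\exp(-K^{\varepsilon/2})$. Each move has length at most $K^{3/2}$. Follow good moves from $0$ for as long as they end at or before $K^4$, and finish with unit steps. Since $\tau\le2$ for large $K$,
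\[
L(0,K^4)-\tau K^4\ge K^{5/2}-1-2K^{3/2}
\]
outside the exceptional event. On that event, $L(0,K^4)\ge0$. Hence $\E L(0,K^4)>\tau K^4$ for large $K$, contrary to~\eqref{eq:tau}.
\end{proof}

We have $\E e^{\beta(E_1-1)}=\rho e^{-\beta}/(\rho-\beta)>1$ for $\kappa<\beta<\rho$. Thus~\eqref{eq:seed} holds for every such $\beta$ with $(x_0,y_0)=(1,0)$.

\subsection{Proof of Theorem~\ref{thm:frontier}}

\emph{Upper bounds.} Consider the chain of width $B$ with padding $k$. An age interval $I=[s,s')$ meets exactly the bands centered in $O=(s-B/2,s'+B/2)$. If $O$ contains both $0$ and $K$, these are all $K$ bands. If it contains neither, there are at least $(|I|+B)/h-1$ of them. If it contains exactly one, there are at least $k+(|I|+B/2)/h-1$. Therefore
\[
\ell_j\le h(j-f)^+\quad\text{for }j<K,\qquad\text{where } f=\min\{B/h,\ k+B/(2h)\}-1.
\]
Replace each step of length $j\le f$ by unit steps. Since $h\ge1$, every path weighs at most $h$ times as much as a path of the comparison system with $\cC=\{1,\dots,K-1\}$. Hence $\tau\le h(1+v(\cC,f)/K)$. Using $K(1-1/h)=2k$, Proposition~\ref{prop:rule}, and Lemma~\ref{lem:upper}, we obtain
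\begin{equation}\label{eq:chain}
V\le2k+\max\{u,\,C'Ke^{-\beta f}\}\qquad\text{whenever }0<\beta<\kappa,\ u>F(\beta).
\end{equation}
In all choices below, $k=O(\log K)$, so $h\to1$.

\textbf{Case 1:} $b\le1$. Take $k=\lceil B/2\rceil$, so that $f=(b+o(1))D$. Letting $\beta\uparrow\kappa$ gives $V\le K^{1-b+o(1)}$.

\textbf{Case 2:} $1<b\le2$. For $0<\varepsilon<b-1$, take $k=\lceil(1+\varepsilon-b/2)D\rceil$, so that $f=(1+\varepsilon+o(1))D$. With $\kappa/(1+\varepsilon)<\beta<\kappa$, we have $Ke^{-\beta f}\to0$ and $V\le(2-b+2\varepsilon)D+O(1)$. Let $\varepsilon$ tend to zero sufficiently slowly.

\textbf{Case 3:} $b>2$. Take $k=0$, so that $f=B/2-1$. For $2\kappa/b<\beta<\kappa$, we have $Ke^{-\beta f}\to0$. Letting $u\downarrow F(\beta)$ and then $\beta\downarrow2\kappa/b$ gives $\limsup V\le F(2\kappa/b)$.

\medskip
\emph{Lower bound in (i).} Fix $\beta\in(\kappa,\rho)$. Apply Lemma~\ref{lem:tilt} to $\xi_i=E_i-1$ with $t=B+2$, and put $N=\lceil at\rceil$ and $w=N+t=O(\log K)$. A Poisson variable $Y$ of mean $\rho w$ then satisfies
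\[
\Prob(Y\le N)\ge\Prob(E_1+\dots+E_N\ge w)\ge e^{-\beta t}.
\]
Tile the age axis with cells of length $w$, using a uniform random offset. A band of length $l$ lies inside one cell with probability at least $1-l/w$. For some offset, at least $K(1-B/w)$ bands therefore lie inside cells. Take $q=\lfloor K/w\rfloor+2$ consecutive cells covering $[0,K)$. For large $K$, the average number of bands inside a cell is at least
\[
\frac{(w-B)K}{K+2w}\ge w-B-1=N+1.
\]
At any time, the children whose ages lie in a cell came from opportunities in a time interval of length $w$. A cell containing $n$ bands thus has at least $\varphi(n)=\E(n-Y)^+$ empty slots in expectation. The function $\varphi$ is convex and nondecreasing, so
\[
V\ge q\,\varphi(N+1)\ge(K/w)e^{-\beta t}=K^{1-b\beta/\kappa+o(1)}.
\]
Let $\beta\downarrow\kappa$.

\medskip
\emph{Lower bounds in (ii) and (iii).} Take designs whose vacancy is within $1/K$ of $V^*(K,B)$. The upper bounds and~\eqref{eq:Vv} give $v=O(\log K)$. Hence $\tau\to1$ and $V\ge v-o(1)$.

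For $s\in(0,K)$, let $j_-(s)$ and $j_+(s)$ count the bands that meet $[0,s)$ and $[s,K)$, and let $\nu(s)$ count those that meet both. By~\eqref{eq:tau},
\begin{equation}\label{eq:cut}
j_-+j_+=K+\nu(s),\qquad s\le\ell_{j_-}\le\tau j_-,\qquad K-s\le\ell_{j_+}\le\tau j_+.
\end{equation}
Fix $\varepsilon>0$. Since $\int_0^K\nu(s)\,ds\le KB$, the set where $\nu(s)\le(1+\varepsilon)B$ has measure at least $K\varepsilon/(1+\varepsilon)$. On this set,
\[
(\tau j_--s)+\bigl(\tau j_+-(K-s)\bigr)=v+\tau\nu(s)\le2\bar f,\qquad \bar f:=\tfrac12\bigl(v+\tau(1+\varepsilon)B\bigr).
\]
Both terms on the left are nonnegative, so one lies in $[0,\bar f]$. The corresponding length $j$ satisfies $\tau j-\ell_j\le\bar f$. A given $j$ can arise in this way only from a set of $s$ of measure at most $2\bar f=O(\log K)$. Thus at least $K^{1-o(1)}$ lengths satisfy $\tau j-\ell_j\le\bar f$.

Whenever Lemma~\ref{lem:lower} applies with a given $\beta$, it follows that $\bar f\ge(1/\beta-o(1))\log K$. As $\varepsilon$ is arbitrary,
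\begin{equation}\label{eq:key}
v+B\ge(2/\beta-o(1))\log K.
\end{equation}
Taking $(x_0,y_0)=(1,0)$ and $\beta\downarrow\kappa$ gives $v\ge(2-b-o(1))D$, which proves~(ii).

For~(iii), suppose that $v\le u<F(2\kappa/b)$ along a subsequence. By continuity, there is $\beta<2\kappa/b$ with $u<F(\beta)$. Lemma~\ref{lem:curve} provides $(x_0,y_0)$ satisfying~\eqref{eq:seed}. Then~\eqref{eq:key} gives $b/\kappa\ge2/\beta$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:padding}}

The upper bound is~\eqref{eq:chain} with $k=0$ and $\beta\uparrow\kappa$. For the lower bound, note that $[0,j-B/2)$ meets at most $j$ bands, so $\ell_j\ge j-B/2$. Let $0<\varepsilon<1-b/2$, and suppose that $v\le K^{1-b/2-\varepsilon}$ along a subsequence. Every $j\le K^{b/2+\varepsilon}$ then satisfies $\tau j-\ell_j\le B/2+1$. This contradicts Lemma~\ref{lem:lower} with $(x_0,y_0)=(1,0)$, with $\beta$ slightly above $\kappa$, and with $\eta$ slightly above $b/(2\kappa)$. Finally, $V\ge\min(v,K)/2$ by~\eqref{eq:Vv}. \qed

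\section{Proofs from Section~\ref{sec:groups}}

\subsection{Auxiliary Results}

For a lattice vector $P=(x,y)$, call $y(P)=y$ its \emph{height} and $z(P)=x-V_0^2y$ its \emph{offset}. The \emph{centered weight} of an up-right path with displacement $(x,y)$ is its weight minus $x+V_0y$. Let $H(P,Q)$ be the largest centered weight of a path from $P$ to $Q$. Like $G$, it is superadditive. For an integer $r\ge1$, define the boxes
\[
S(i,j)=\{P\in\Z^2:\ |z(P)-ir^{2/3}|\le r^{2/3},\ \ jr\le y(P)\le(j+1)r\}.
\]

\begin{lemma}\label{lem:box}
\quad
\begin{enumerate}[label=(\roman*)]
\item For each $a>0$ there is $\delta(a)\in(0,\frac12]$ such that, for all large $r$, we have $\Prob(H(0,P)\ge r^{1/3})\ge\delta(a)$ whenever $r/2\le y(P)\le2r$ and $|z(P)|\le ar^{2/3}$. Moreover, $\E H(0,P)\ge-Cy(P)^{1/3}$ if $|z(P)|\le1$ and $y(P)\ge C$.
\item There is $C_1$, depending only on $\rho$, such that for all large $r$, all $i,i'$, and all $j\le j'$,
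\[
\E\exp\Bigl\{r^{-1/3}\max_{P\in S(i,j),\,Q\in S(i',j')}H(P,Q)\Bigr\}\le C\,e^{C_1(j'-j)-|i'-i|/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Direct expansion gives
\[
0\le x+V_0y-(\sqrt x+\sqrt y)^2/\rho=(1-1/\rho)(\sqrt x-V_0\sqrt y)^2\le Cz^2/y.
\]
Along any sequence of points as in the statement with $y\to\infty$, we have $x/y\to V_0^2$ and $z^2/y=O(y^{1/3})$. A sequence violating either claim would thus contradict (F2).

\emph{(ii)} Put $\beta=r^{-1/3}$. Apply (F1) with $\mu_1=1+s+\beta/2$ and $\mu_2=\rho-1-s+\beta/2$, where $s=\pm\beta$. Taylor expansion gives
\[
\log\frac{\mu_1}{\mu_1-\beta}=\beta-\beta s+O(\beta^3),\qquad
\log\frac{\mu_2}{\mu_2-\beta}=\beta V_0+\beta sV_0^2+O(\beta^3).
\]
Give $s$ the sign of $z(P)$ and use $x\le V_0^2y+|z|$. For large $r$,
\begin{equation}\label{eq:mgf}
\E e^{\beta H(0,P)}\le\exp\{C_1\beta^3y(P)-\beta^2|z(P)|/2\}.
\end{equation}

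Choose lattice points $P_0$ and $Q_0$ with heights $(j-1)r$ and $(j'+2)r$ and with offsets within $1$ of $ir^{2/3}$ and $i'r^{2/3}$. For $P\in S(i,j)$ and $Q\in S(i',j')$, part~(i) shows that each of the events $\{H(P_0,P)\ge0\}$ and $\{H(Q,Q_0)\ge0\}$ has probability at least $\delta=\delta(2)$.

Order the lattice by height and then by horizontal coordinate, and fix a real $t$. The event that $P$ is the last point of $S(i,j)$ with $\max_QH(P,Q)\ge t$ depends only on weights strictly after $P$. It is independent of $H(P_0,P)$. Summing over $P$ gives
\[
\Prob\bigl(\max\nolimits_QH(P_0,Q)\ge t\bigr)\ge\delta\,\Prob\bigl(\max\nolimits_{P,Q}H(P,Q)\ge t\bigr).
\]
Likewise, the event that $Q$ is the first point of $S(i',j')$ with $H(P_0,Q)\ge t$ is independent of $H(Q,Q_0)$. Hence
\[
\Prob\bigl(\max\nolimits_{P,Q}H(P,Q)\ge t\bigr)\le\delta^{-2}\,\Prob\bigl(H(P_0,Q_0)\ge t\bigr).
\]
Integrate against $\beta e^{\beta t}\,dt$ and apply~\eqref{eq:mgf} to $Q_0-P_0$.
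\end{proof}

For integers $M,n\ge1$, consider the optimal lattice path from $P_0=0$ to $Q=(\lfloor V_0^2Mn\rfloor,Mn)$. For $1\le k\le M$, let $P_k$ be its last point at height $kn$. Call segment $k$ \emph{$a$-ordinary} if
\[
H(P_{k-1},P_k)\le an^{1/3}\qquad\text{and}\qquad|z(P_k-P_{k-1})|\le an^{2/3}.
\]

\begin{lemma}\label{lem:ordinary}
There is $a\ge1$, depending only on $\rho$, such that for all $M\ge1$ and $n\ge C$, the expected number of $a$-ordinary segments is at least $M/2$.
\end{lemma}

\begin{proof}
Call $\lfloor z(P)/n^{2/3}\rfloor$ the \emph{label} of $P$. Let $i_k$ be the label of $P_k$, and put $\Delta_k=i_k-i_{k-1}$ and $\zeta_k=n^{-1/3}H(P_{k-1},P_k)$.

Fix a deterministic sequence of labels. Let $Y_k$ be $n^{-1/3}$ times the largest centered weight of a path from a point with height $(k-1)n$ and label $i_{k-1}$ to a point with height $kn$ and label $i_k$. For $k\ge2$, require its first step to be vertical. The $Y_k$ use disjoint rows and are independent. Lemma~\ref{lem:box}(ii) with $r=n$ gives $\E e^{Y_k}\le Ce^{-|\Delta_k|/2}$, and therefore
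\[
\E e^{(Y_k+Y_k^+)/2}\le\E e^{Y_k}+\E e^{Y_k/2}\le Ce^{-|\Delta_k|/4}.
\]
When the labels are those of the optimal path, $\zeta_k\le Y_k$. Summing over all label sequences yields
\[
\E\exp\sum_{k=1}^M\Bigl(\frac{\zeta_k+\zeta_k^+}{2}+\frac{|\Delta_k|}{8}\Bigr)\le C^M.
\]
By Lemma~\ref{lem:box}(i), $\E\sum_k\zeta_k=n^{-1/3}\,\E H(0,Q)\ge-CM^{1/3}$. Jensen's inequality now gives $\E\sum_k(\zeta_k^++|\Delta_k|)\le C_2M$ for a constant $C_2$. In expectation, at most $M/2$ of these terms exceed $2C_2$. Take $a=2C_2+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}

\emph{Upper bound.} In the group chain, groups $g,\dots,g'$ are served by the slots numbered in $(s_{g-1}-f,\,s_{g'}+f]\cap(0,K]$. These are either all $K$ slots or at least $s_{g'}-s_{g-1}+f-1$ slots. Each positive $\ell_j$ is the length of such a run of groups. Every step of length less than $K$ can therefore be replaced, without loss of weight, by unit steps and at most one cross step of toll $f-1$. The set $\cC$ of cross-step lengths needed has at most $m^2$ elements. Thus $V\le v\le v(\cC,f-1)$.

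We unfold this comparison system. Its vertices become pairs $(\omega,P)$, where the word $\omega$ lists the cross steps taken so far and $P$ counts the unit steps and laps. The pair maps to $\pi(P)$ plus the sum of the letters of $\omega$. By Lemma~\ref{lem:unfold}, we may give each word its own independent copy of the weighted lattice $\Z^2$.

Consider a path from $0$ to $n$ with $q$ cross steps, taken at lattice points $P_1,\dots,P_q$. Let $P_0=0$, let $P_{q+1}$ be its final lattice point, and let $H_k$ refer to the copy reached after $k$ cross steps. The weight at $P_k$ in that copy plus $H_k(P_k,P_{k+1})$ is at most $1+H_k(P_k-(1,0),P_{k+1})$. The score of the path is therefore at most
\[
V_0\,y(P_{q+1})+1-q(f-2)+\sum_{k=0}^qH_k\bigl(P_k-(1,0),P_{k+1}\bigr).
\]
Let $r$ be large, and put $\beta=r^{-1/3}$ and $u=V_0+(C_1+1)\beta^2$. Both $P_k$ and $P_k-(1,0)$ lie in $S(i_k,j_k)$, where $i_k=\lfloor z(P_k)/r^{2/3}\rfloor$ and $j_k=\lfloor y(P_k)/r\rfloor$. Since $n\ge Ky(P_{q+1})$,
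\[
\beta\bigl(un/K-V_0\,y(P_{q+1})\bigr)\ge(C_1+1)j_{q+1}.
\]
Sum over words and over sequences of boxes, using Lemma~\ref{lem:box}(ii) and the independence of the copies. This gives
\[
\E e^{\beta(X(0,n)-un/K)}\le e^\beta\sum_{q\ge0}\bigl(m^2e^{-\beta(f-2)}\bigr)^qZ_0^{q+1},\qquad Z_0:=C\sum_{j\ge0}\sum_{i\in\Z}e^{-j-|i|/2}.
\]
Take $r=\lfloor((f-2)/\log(2m^2Z_0))^3\rfloor$. This is large enough when $f\ge C\log m$, and it makes the series at most $2Z_0$. Jensen's inequality gives
\[
V\le u\le V_0+C(\log m/f)^2.
\]
Lemma~\ref{lem:pool} and $K\ge f^4$ complete the upper bound.

\medskip
\emph{Lower bound.} Fix a grouped design with at most $2f$ flexible slots per cutoff. Choosing the constant in $f\ge C\log m$ large makes $f$, $f/\log m$, and $K\ge f^4$ as large as needed. By~\eqref{eq:Vv} and Lemma~\ref{lem:pool}, it suffices to prove
\begin{equation}\label{eq:goal}
v\ge V_0+c(\log m/f)^2-C/K.
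\end{equation}
We may assume that $v\le V_0+1\le f$. We start from an optimal path of unit steps and laps, and improve its ordinary segments by detours through independent weights.

\textbf{Step 1: Round trips.} Apply~\eqref{eq:cut} at an interior cutoff $s_g$, where $\nu(s_g)\le2f$. It gives $j_-\ge s_g/\tau\ge s_g-v$ and similarly $j_+\ge K-s_g-v$. Since $j_-+j_+\le K+2f$,
\begin{equation}\label{eq:shift}
s_g-f\le j_-(s_g)\le s_g+3f.
\end{equation}
A step of length $j_-$, a step of length $j_+$, and $2f-\nu(s_g)$ unit steps have total toll at most $2f$. Their total length is $K+2f=\pi(R)$, where $R=(2f,1)$.

\textbf{Step 2: Parameters.} Take $a$ from Lemma~\ref{lem:ordinary} and $\delta=\delta(a+1)$ from Lemma~\ref{lem:box}. Set
\[
m'=\lfloor m^{1/5}\rfloor,\quad N_0=\lceil(4a)^{3/2}\rceil,\quad N=N_0+\Bigl\lfloor\frac{\log m'}{\log(1/\delta)}\Bigr\rfloor,\quad r=\lceil(8f/N)^3\rceil,\quad n=Nr.
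\]
Then $c\log m\le N\le C\log m$, the integer $r$ is large, and $n\le1024f^3/N^2$. Put $\delta_*=1-\exp(-\delta^{N_0})$. Let $M$ be an integer depending only on $\rho$, to be fixed in Step~5, and let $Q=(\bar x,Mn)$ with $\bar x=\lfloor V_0^2Mn\rfloor$. Note that $\bar x+4f\le Cf^3\le CK^{3/4}$.

\textbf{Step 3: Independent copies.} Put $d=\lfloor m/(m'+1)\rfloor\ge m/(4m')$, and select the cutoffs $s_d,s_{2d},\dots,s_{m'd}$. Their distances from one another, and from $0$ and $K$, are at least
\[
dK/(2m)\ge K^{4/5}/8>\bar x+4f.
\]
Map the lattice rectangle with corners $0$ and $Q$ into the integers by $\pi$, and also by $\pi+j_-(s_g)$ for each selected cutoff. Each map is injective. By~\eqref{eq:shift}, their images occupy disjoint sets of residues modulo $K$. We thus obtain a \emph{reference copy} of the weighted rectangle and $m'$ \emph{shifted copies}, all independent.

\textbf{Step 4: Detours.} Condition on the reference copy, and consider an $a$-ordinary segment of its optimal path, from $P$ to $P'$. Because $N\ge N_0$,
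\[
H(P,P')\le a(Nr)^{1/3}\le\tfrac14Nr^{1/3}.
\]
The vector $P'-P-R$ has height $Nr-1$ and offset at most $an^{2/3}+2f+V_0^2$ in absolute value. Split it into $N$ lattice vectors of height $r$ or $r-1$, each with offset within $2$ of an equal share. Since $2f/N\le r^{1/3}$ and $r$ is large, each of these offsets is at most $(a+1)r^{2/3}$ in absolute value.

By Lemma~\ref{lem:box}(i), a given shifted copy contains a path from $P$ to $P'-R$ of centered weight at least $Nr^{1/3}$ with probability at least $\delta^N$. As $m'\delta^N\ge\delta^{N_0}$, some shifted copy does so with probability at least $\delta_*$.

When this happens, replace the segment as follows. Step from $\pi(P)$ into that copy by $j_-$, follow the path found there, and complete the round trip of Step~1. The detour ends at $\pi(P')$. Charging toll $1$ for every unit step, the original segment scores $H(P,P')+V_0n$, whereas the detour scores at least $Nr^{1/3}+V_0(n-1)-2f$. Since $Nr^{1/3}\ge8f$, the gain is at least $6f-2f-V_0\ge f$.

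\textbf{Step 5: Averaging.} Lemmas~\ref{lem:box}(i) and~\ref{lem:ordinary} now give
\[
\E X(0,\pi(Q))\ge V_0Mn-C(Mn)^{1/3}+\tfrac12\delta_*Mf,
\]
where $C$ does not depend on $M$. Because $n^{1/3}\le11f$, we can fix $M$, depending only on $\rho$, so that $C(Mn)^{1/3}\le\frac14\delta_*Mf$. By~\eqref{eq:tau} and $\pi(Q)\le Mn(K+V_0^2)$,
\[
v\ \ge\ \frac{K\,\E X(0,\pi(Q))}{\pi(Q)}\ \ge\ \frac{K}{K+V_0^2}\Bigl(V_0+\frac{\delta_*f}{4n}\Bigr).
\]
Finally, $f/n\ge N^2/(1024f^2)\ge c(\log m/f)^2$. This proves~\eqref{eq:goal}. \qed

\end{document}
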